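# Weighted Linear Matroid Intersection in Nearly Linear Time for Large Ground Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact randomized algorithm for weighted intersection of two matroids represented by $r\times n$ matrices, with integer weights between $0$ and $W$. Its running time is $\tilde O(nr+r^4)$, where $\tilde O$ hides powers of $\log(nW)$, and the two matrices may be over different fields. This is nearly linear in the size of a dense input when $n\ge r^3$. Over a common field we also obtain time $\tilde O(nr+Wr^{\omega+1})$, and time $\tilde O(nr+r^3)$ for the unweighted problem, where $\omega$ is the matrix multiplication exponent. The weighted bounds improve the $\tilde O(nr^{\omega-1}W^{1+\epsilon})$ bound of Harvey (2007) when $n$ is polynomially larger than $r^2$. We obtain no improvement when $n$ is close to $r$.

## 1 Introduction

Weighted matroid intersection asks for a heaviest set that is independent in two given matroids. In the linear case the input consists of two $r\times n$ matrices $Q_1,Q_2$ and a weight in $\{0,\dots,W\}$ for each column index. Throughout, $\tilde O$ hides powers of $\log(nW)$, and $2<\omega<2.38$ is any exponent for which $r\times r$ matrices can be multiplied in time $O(r^\omega)$.

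Gabow and Xu [9] solved this problem deterministically in time $\tilde O(nr^{1.77})$. Hamada [11] recently reduced their bound to $\tilde O(nr^{5/3+\epsilon})$ using new results on rectangular matrix multiplication. For matrices over a common field, Harvey [12] gave a randomized algorithm that finds a maximum weight common base in time $\tilde O(nr^{\omega-1}W^{1+\epsilon})$. Huang, Kakimura and Kamiyama [14] find a maximum weight common independent set in time $\tilde O(Wnr^{\omega-1})$. The unweighted problem can be solved in time $\tilde O(nr^{\omega-1})$ [13], and $r$ can be replaced by the size of an optimum after sketching the input [4].

All of these exact algorithms spend polynomially more than $r$ operations per column. The algebraic ones do so as soon as they form a product $Q_1\,\mathrm{diag}(\xi)\,Q_2^{\mathsf T}$. Rectangular matrix multiplication helps only in part: for $n=r^k$, the best bound we know for this product is $nr^{1+1/(4k)+o(1)}$ [1, 21]. Terao [20] identified this obstacle, avoided it for $(1-\epsilon)$-approximation, and asked whether the exact unweighted problem can be solved in time nearly linear in the number of nonzero entries plus $r^\omega$.

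### 1.1 The Sampling Approach

Terao's algorithm implements the adaptive sparsification of Quanrud [17], which is in the style of Clarkson's algorithm for linear programming [5]. One iteration has three parts.

1. Solve the problem on a small subset of the elements, and obtain a dual solution.
2. Find the elements that violate this dual solution.
3. Make those elements more likely to enter the subset.

Part 2 takes $\tilde O(nr)$ time. A $(1-\epsilon)$-approximation needs $\tilde O(1/\epsilon)$ iterations. The same analysis needs at least order $r$ iterations to reach an exact optimum, which gives a total of $nr^2$ or more.

### 1.2 Our Results

We show that $\tilde O(r)$ iterations can be carried out while handling each column only $\tilde O(1)$ times on average.

**Theorem 1.** *Let two matroids be represented by $r\times n$ matrices, and let the weights be integers in $[0,W]$. A maximum weight common independent set, and a maximum weight common base if one exists, can be found with high probability in time*

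*(a) $\tilde O(nr+r^4)$, even if the matrices are over different fields;*

*(b) $\tilde O(nr+Dr^{\omega+1})$, if they are over the same field, where $D\le W+1$ is the number of distinct weights.*

**Theorem 2.** *If the matrices are over the same field, a maximum cardinality common independent set can be found with high probability in time $\tilde O(nr+r^3)$.*

Bound (b) is at most the bound of [12] for all $W$ once $n\ge r^2$. Bound (a) is nearly linear for $n\ge r^3$ and polynomially bounded weights. Theorem 2 is nearly linear for $n\ge r^2$. To our knowledge, these are the first exact algorithms with nearly linear running time on dense inputs where $n$ is a fixed power of $r$. They do not settle Terao's question, since the first term is $nr$ rather than the number of nonzeros and the second term exceeds $r^\omega$.

There are three difficulties to overcome.

- **Grouping.** Elements that have responded identically to past dual solutions can be tested together, but there may be far too many such groups. We prove a matroid lemma (Lemma 11) that finds elements in small groups of which few belong to an optimum. It is similar in spirit to results on almost invariant subspaces [16].
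- **Mistakes.** The lemma may select some optimal elements. We therefore test selected elements less often instead of deleting them, and we charge the resulting delay to violations by optimal elements.
- **Weights.** This charging needs a bound on the size of each violation. We obtain one by approximating the optimum values of $n$ perturbed instances at once. The description of a dual solution by such values is due to Sankowski [18] and Harvey [12].

## 2 Preliminaries

We refer to Schrijver [19] for matroid terminology, and write $J+e$ for $J\cup\{e\}$. The ground set is $S$, with $|S|=n\ge\max(r,2)$ and $0\notin S$. Element $e$ has weight $w_e$ and nonzero columns $a_e\in\mathbb F_1^r$ and $b_e\in\mathbb F_2^r$. We write $a(J)$ for the vectors $a_e$ with $e\in J$, and similarly $b(J)$.

Time counts field operations and operations on $O(\log nW)$-bit integers. Random field elements come from a set of size $(nW)^{c}$ for a large constant $c$. For a small field we pass to an extension, at a polylogarithmic cost.

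### 2.1 Span Tests

A *probe* for a subspace $U$ is a random combination of a basis of the linear functionals that vanish on $U$. As in [20], a probe tests whether $a\in U$ in time $O(r)$. Given an ordered independent list, probes for the spans of all its prefixes take $O(r^\omega)$ time: extend the list to a basis, invert, and take suffix sums of random multiples of the rows. Binary search then finds the shortest prefix spanning a given vector in time $\tilde O(r)$.

A *search tree* is a balanced binary tree on a list of elements. Each node stores $\sum\xi_ea_e$ and $\sum\xi'_eb_e$, summed over its leaves, with random coefficients. Insertions and deletions take $\tilde O(r)$ time. Given a probe, the same time suffices to find the first element, from a given position onward, whose vector lies outside the subspace.

The correct answer to such a test does not depend on the random values used to compute it. By the Schwartz–Zippel lemma, a run therefore agrees with high probability with the run in which all tests are answered correctly, even though the tests are adaptive. We analyze that ideal run. It suffices to obtain constant success probability in the stated expected time, since we may abort long runs, repeat, and keep the best feasible output.

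**Fact 3.** *A maximum weight base among $m$ columns can be found in expected time $\tilde O(mr+r^\omega)$.*

*Proof.* Sort the columns by decreasing weight, and recursively find the greedy base of a random half. Discard each column spanned by earlier members of that base. At most $2r$ columns remain in expectation, by Karger's sampling lemma [15]. Finish by Gaussian elimination. □

### 2.2 Matroid Intersection

Adding $rW+1$ to every weight reduces the common base problem to the common independent set problem. This preserves $D$ and our time bounds, so we treat only common independent sets.

Let $K\subseteq S$ have non-negative integer weights $u$. Write $\nu_0(K,u)$ for the maximum weight of a common independent subset of $K$. For $f\in S$, write $\nu_f(K,u)$ for the same maximum taken over sets $J$ such that $a(J)$ does not span $a_f$. These are the optimum values of our *perturbed instances*.

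### 2.3 Duality

Let $I\subseteq K$ be common independent. Extend $a(I)$ to a basis. Label $a_i$ by $i$ for $i\in I$, and label all added vectors by $0$. Let $C_1(a)$ be the set of labels that occur with nonzero coefficient in the expansion of $a$. Define $C_2(b)$ in the same way, and put $u_0=0$.

A *potential* is an integer vector $x$ on $I+0$ with $0\le x_i\le u_i$. It defines
$$p(a)=\min_{i\in C_1(a)}x_i,\qquad q(b)=\min_{j\in C_2(b)}(u_j-x_j),$$
where an empty minimum is $\infty$. For $\theta\ge1$, the set $\{a:p(a)\ge\theta\}$ is the span of the $a_i$ with $x_i\ge\theta$, and similarly for $q$. Summing dimensions over $\theta$, any independent sets of vectors $A$ and $B$ satisfy
$$\sum_{a\in A}p(a)\le x(I),\qquad \sum_{b\in B}q(b)\le u(I)-x(I).\tag{1}$$
The potential is *feasible* if $p(a_e)+q(b_e)\ge u_e$ for all $e\in K$.

**Fact 4.** *The set $I$ has maximum $u$-weight among common independent subsets of $K$ if and only if a feasible potential exists.*

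*Proof.* Sufficiency follows from (1). For necessity, the weight splitting theorem [7, 19] gives integer vectors with $u=u^1+u^2$ such that $I$ is a $u^k$-heaviest independent set of the $k$th matroid, for $k=1,2$. Take $x=u^1$ on $I$. Optimality gives $0\le x_i\le u_i$, $u^1_e\le p(a_e)$ and $u^2_e\le q(b_e)$. □

Define a digraph $G$ on $I+0$. For each $i\in I$ it has an arc $(0,i)$ of length $u_i$ and an arc $(i,0)$ of length $0$. For each $e\in K\setminus I$, $i\in C_1(a_e)$ and $j\in C_2(b_e)$, it has an arc $(i,j)$ of length $u_j-u_e$, possibly a loop.

Feasibility says exactly that $x_0=0$ and that $x_j-x_i$ is at most the length of each arc $(i,j)$. So $I$ is optimal if and only if $G$ has no negative cycle. In that case the distances from $0$ form the greatest feasible potential, which we call *canonical*. Applying this after contracting $I\setminus X$, for any $X\subseteq I$, gives:

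> $(*)$ Some common independent $I'$ with $I\setminus X\subseteq I'\subseteq K$ has $u(I')>u(I)$ if and only if $G[X+0]$ has a negative cycle.

**Lemma 5.** *If $I$ is optimal and $x$ is canonical, then $p(a_f)=\nu_0(K,u)-\nu_f(K,u)$ for every $f\in S$.*

*Proof.* Add a new element of integer weight $\lambda\ge0$ that is parallel to $f$ in the first matroid and a coloop in the second. The set $I$ remains optimal exactly when $\lambda+\nu_f(K,u)\le\nu_0(K,u)$. By Fact 4, it also remains optimal exactly when some feasible potential has $p(a_f)\ge\lambda$. This holds for some feasible potential exactly when it holds for the greatest one. □

We set $p(a_0)=0$ and $w_0=0$, so that the lemma also holds for $f=0$.

## 3 Algorithm Overview

The algorithm grows a *kernel* $K\subseteq S$ by repeating three steps. Each step relies on the guarantee of the previous one, and we present them from last to first.

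**Input:** The matrices $Q_1,Q_2$ and the weights $w$.

**Step A:** Data structures called *trackers* list the elements that violate the current query. (Section 6)

**Step B:** A *filter* decides which trackers see the query, and adds some of the listed elements to $K$. (Section 5)

**Step C:** Optimize over $K$, and turn the dual solution into the next query. (Section 4)

The following definitions describe the interface between the steps.

A *cut* consists of a subspace $U\subseteq\mathbb F_1^r$ and a subspace $V^\lambda\subseteq\mathbb F_2^r$ for each weight $\lambda$, with $V^\lambda\subseteq V^\mu$ whenever $\lambda\ge\mu$. An element $e$ is *left-covered* if $a_e\in U$, and *right-covered* if $b_e\in V^{w_e}$. Otherwise it is *uncovered*.

A *round* is a sequence of cuts along which $U$ only shrinks and every $V^\lambda$ only grows. It is presented in consecutive pieces called *queries*. An element *fails* a query if some cut of that query leaves it uncovered.

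There are at most $(nW)^{O(1)}$ cuts in total, and they may be given implicitly. With each query the caller lists its first cut and the cuts at which $U$ changes. The caller must also be able, in time $\tilde O(r)$, to supply a probe for any subspace of the query, or to decide whether a given element fails it.

A *target* consists of a set $J\subseteq S$ and a set $A$ of at most one further vector, such that $a(J)$ and $A$ together are linearly independent. Targets are used only in the analysis. The *defect* of a cut is the non-negative integer
$$\dim U-|A\cap U|-|\{e\in J:\ e\text{ is left-covered but not right-covered}\}|.$$
Let $\Delta$ be the total defect of all cuts. Let $F$ be the number of pairs consisting of a query and an element of $J$ that fails it. Put $h=\lceil\log_2n\rceil$.

**Theorem 6.** *Let $2\le T=\tilde O(r)$ and $N=\tilde O(r)$. Starting from any kernel, the filter accepts up to $T$ adaptively chosen queries in up to $N$ rounds, provided that no element of the current kernel fails a submitted query. It may enlarge the kernel after each query. It has the following properties.*

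1. *Every target fixed in advance satisfies $\mathbb E F\le hr+\frac12\mathbb E\Delta$.*
2. *If all rounds belong to a fixed family of size $e^{\tilde O(r)}$, the kernel grows by $\tilde O(Nr)$ elements in expectation.*
3. *The expected time is $\tilde O\big(nr+Tr^2+N(r^\omega+\min(D,r)\,r^2)\big)$.*

## 4 Step C: Optimum Solution from the Filter

Here we derive Theorem 1 from Theorem 6. Appendix B does the same for Theorem 2.

Multiply all weights by $16r$, and let $W'\ge1$ bound the resulting weights. The *errors* of the kernel are
$$\gamma_f=\nu_f(S,w)-\nu_f(K,w),\qquad f\in S+0.$$
They never increase. We call $K$ *$L$-accurate* if all errors are at most $L$.

The algorithm runs in phases with a parameter $\beta$. This starts at the least power of two that is at least $W'$, and is halved after each phase; the last phase has $\beta=1$. Put $L=16r\beta$. A phase begins with an $L$-accurate kernel and, with high probability, ends with an $L/2$-accurate one. The empty kernel is accurate enough for the first phase.

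We maintain a common independent set $I\subseteq K$, initially empty. As in cost scaling [8], we favor its elements by using weights $u=w+\beta\chi_I$, where $\chi_I$ is the indicator vector of $I$. We call $I$ *stable* if it is $u$-optimal in $K$. A stable set in an $L$-accurate kernel satisfies
$$w(I)\ge\nu_0(S,w)-L-r\beta.\tag{2}$$

A phase runs the filter $\Theta(\log nW)$ times. Each run starts afresh, except that it keeps the kernel, and has $T=N=64hr$. Before each query, and at the end of the phase, we make $I$ stable.

### 4.1 Making $I$ Stable

**Lemma 7.** *In a phase that begins with an $L$-accurate kernel, all stabilizations and canonical potentials can be computed in expected time $\tilde O(|K|r^2+r^4)$. Over a common field, the time can be made $\tilde O(|K|r^{\omega-1}+Dr^{\omega+1})$. Here $K$ is the kernel at the end of the phase.*

*Proof.* While $G$ has a negative cycle, find an inclusion-minimal $X\subseteq I$ such that $G[X+0]$ has one. Finding the members of $X$ one at a time by binary search takes $\tilde O(|X|+1)$ negative cycle tests.

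Take a simple negative cycle of $G[X+0]$, and let $Y$ be a set of at most $|X|+1$ elements defining its arcs. Compute a $u$-heaviest common independent set $I'$ with $I\setminus X\subseteq I'\subseteq I\cup Y$. After contracting $I\setminus X$ there are at most $2|X|+1$ elements, so this takes time $\tilde O(r^\omega+|X|^3)$ by [9].

By $(*)$ we have $u(I')>u(I)$. By $(*)$ and the minimality of $X$ we have $I\setminus I'=X$. Hence $w(I')>w(I)+\beta|X|$. Replace $I$ by $I'$, and update $u$.

At the start of the phase, $w(I)$ is within $L+2r\beta$ of the optimum, because $I$ was stable for the previous parameter $2\beta$. In the first phase this bound is trivial. So the sets $X$ have total size $O(r)$. A step with $X=\emptyset$ increases $|I|$, so there are $O(r)$ such steps as well. The phase therefore makes $\tilde O(r)$ shortest path computations and inserts $O(r)$ elements into $I$.

For shortest paths we use [3]. Given a digraph with $m$ arcs and integer lengths of magnitude $(nW)^{O(1)}$, it returns the distances from a source or a negative cycle in time $\tilde O(m)$.

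*Arbitrary fields.* Store the coordinates of all kernel columns in the two extended bases. A new kernel element costs $O(r^2)$. An insertion into $I$ costs one pivot in each matrix, in time $O(|K|r+r^2)$. Represent $G$ with $O(|K|r+r)$ arcs by giving each $e\in K\setminus I$ its own middle vertex. This proves the first bound.

*A common field.* For each weight $\lambda$, list the kernel elements of that weight in order of arrival, and divide the list into chunks of size $r$. Store the matrix
$$P_{\lambda,k}=\sum\xi_e\,a_eb_e^{\mathsf T},$$
summed over the first $k$ chunks, with random $\xi_e$. Each complete chunk costs $O(r^\omega)$ once. Incomplete chunks are recomputed after each query.

Let $R_1,R_2$ be the inverses of the two basis matrices. Entry $(i,j)$ of $R_1P_{\lambda,k}R_2^{\mathsf T}$ is nonzero exactly when some element of these chunks has nonzero $i$th $a$-coordinate and nonzero $j$th $b$-coordinate. This is a test of the kind discussed in Section 2.1. We thus obtain the shortest arc between every pair of vertices in time $O(Dr^\omega)$. Elements of $I$ contribute only harmless loops of non-negative length.

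An element defining a given arc is found in time $\tilde O(r^2)$, by binary search on $k$ followed by a scan of one chunk. Each shortest path computation also takes $\tilde O(r^2)$. This proves the second bound. □

### 4.2 The Queries

Let $I$ be stable, and let $p,q$ come from its canonical potential $x$. The *violation* of $e$ is $m_e=\max\{0,\ w_e-p(a_e)-q(b_e)\}$. It is zero for $e\in K$. Put $v=4L$.

**Lemma 8.** *If $K$ is $L$-accurate, then $m_e\le v$ for all $e\in S$.*

*Proof.* Let $p^*,q^*$ come from the canonical potential of an optimum solution for $(S,w)$. Put $\eta_f=\nu_f(S,w)-\nu_f(K,u)$, which lies in $[-r\beta,L]$. Lemma 5 gives
$$p(a_f)-p^*(a_f)=\eta_f-\eta_0\qquad(f\in S+0).$$

Choose $j\in C_2(b_e)$ with $q(b_e)=u_j-p(a_j)$. The vectors $b(I\setminus\{j\})$ together with $b_e$ are independent. Apply (1) for $p^*,q^*$ to $a(I)$ and to these vectors. Feasibility of $p^*,q^*$ then gives
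$$\nu_0(S,w)\ \ge\ w(I)-w_j+p^*(a_j)+w_e-p^*(a_e).$$
Since $u_j\ge w_j$, we conclude from (2) that
$$w_e-p(a_e)-q(b_e)\le\big(\nu_0(S,w)-w(I)\big)+\eta_j-\eta_e\le2(L+r\beta)\le v.\qquad\square$$

Each query forms a whole round. Choose $\theta_0$ uniformly from $\{1,\dots,v\}$. For each $\theta\in[1,W'+\beta]$ with $\theta\equiv\theta_0\pmod v$, in increasing order, take the cut
$$U_\theta=\{a:p(a)\ge\theta\},\qquad V_\theta^\lambda=\{b:q(b)>\lambda-\theta\}.$$
Each of these subspaces is the whole space or is spanned by a prefix of $I$, sorted by $x$ or by $u-x$. So the access required in Section 3 is available after $O(r^\omega)$ work.

An element $e$ is uncovered at $\theta$ exactly when $p(a_e)<\theta\le w_e-q(b_e)$. By Lemma 8, it fails the query with probability exactly $m_e/v$. In particular, no kernel element fails.

**Lemma 9.** *Fix $f\in S+0$. After one run of the filter on an $L$-accurate kernel, $\gamma_f\le L/2$ with probability at least $1/2$.*

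*Proof.* Let $J$ attain $\nu_f(S,w)$. Take $A=\{a_f\}$, or $A=\emptyset$ if $f=0$. Condition on the past, and let $d$ be the expected total defect of the next query.

Each $\theta\in[1,W'+\beta]$ is used with probability $1/v$. Over all such $\theta$, the dimensions of $U_\theta$ sum to $x(I)$, and the numbers $|A\cap U_\theta|$ sum to $p(a_f)$. An element $e\in J$ is left-covered but not right-covered for at least
$$\min\{p(a_e),\ w_e-q(b_e)\}=w_e-q(b_e)-m_e$$
values of $\theta$. Using (1) and then Lemma 5,
$$\begin{aligned}0\le vd&\le x(I)-p(a_f)-w(J)+\sum_{e\in J}q(b_e)+m(J)\\&\le\nu_f(K,u)-\nu_f(S,w)+m(J)\\&\le r\beta-\gamma_f+m(J).\end{aligned}$$

The expected number of elements of $J$ that fail this query is $m(J)/v$. Let $\gamma$ be the value of $\gamma_f$ at the end of the run. Summing over the queries gives
$$\mathbb E\Delta\le\mathbb EF+Tr\beta/v\qquad\text{and}\qquad v\,\mathbb EF\ge T(\mathbb E\gamma-r\beta).$$
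The first inequality and Theorem 6 give $\mathbb EF\le2hr+Tr\beta/v$. The second then gives
$$\mathbb E\gamma\le2r\beta+2hrv/T=L/4.$$
Markov's inequality completes the proof. □

*Proof of Theorem 1.* By Lemma 9 and a union bound over $f$ and over the $O(\log nW)$ phases, every phase reaches the required accuracy with high probability. After the last phase, (2) with accuracy $8r$ shows that $w(I)$ is within $9r$ of the optimum. All weights are multiples of $16r$, so $I$ is optimal.

Within a phase, a round is determined by $I$, $x$ and $\theta_0$, so there are $e^{\tilde O(r)}$ possible rounds. By Theorem 6, the kernel has expected size $\tilde O(r^2)$. The time bounds follow from Lemma 7 and Theorem 6(3). □

## 5 Step B: The Filter from Trackers

A tracker holds a set of elements. Each element is inserted at most once, between rounds, and the tracker may *expel* elements between rounds. It is shown a subsequence of the queries.

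**Lemma 10.** *There is a number $\kappa=\tilde O(1)$ such that, for each integer $\tau\ge1$, there is a tracker with the following properties.*

1. *At each shown query, it reports exactly those of its elements that fail.*
2. *For every target, it expels at most $\kappa/\tau$ times as many elements of $J$ as the total defect of the shown cuts.*
3. *Its expected time is $\tilde O\big(\tau nr+Tr^2+N(r^\omega+\min(D,r)\,r^2)\big)$, plus $\tilde O(r)$ per report.*

*Proof of Theorem 6.* Put $\ell=\lceil\log_2T\rceil$ and $\tau=\lceil4h\ell\kappa\rceil$. The filter has levels $0,\dots,\ell$. Each level below $\ell$ is a tracker. Level $\ell$ is a plain list whose elements are tested individually. All elements start at level $0$, and an element expelled from level $j$ moves to level $j+1$.

After a query is submitted, it is shown to level $j$ with probability $2^{-j}$, using fresh randomness. When an element is reported for the $i$th time overall, we toss a coin that adds it to the kernel with probability $2^{i-h}$. Kernel elements never fail, so no element is reported more than $h$ times.

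*Part 3.* The list is scanned at most once in expectation, and there are at most $hn$ reports. Now apply Lemma 10.

*Part 1.* Let $F_j$ count the failures of elements of $J$ while they are at level $j$. Let $n_j$ be the number of elements of $J$ that ever reach level $j$. Each failure at level $j$ is reported with probability $2^{-j}$, so
$$2^{-j}\,\mathbb EF_j\le h\,\mathbb En_j.$$
We have $n_0\le r$. The cuts shown to level $j-1$ have expected total defect $2^{-(j-1)}\mathbb E\Delta$. Hence Lemma 10 gives $\mathbb En_j\le(\kappa/\tau)2^{-(j-1)}\mathbb E\Delta$ for $j\ge1$. Summing,
$$\mathbb EF\le hr+\frac{2h\ell\kappa}{\tau}\,\mathbb E\Delta\le hr+\tfrac12\mathbb E\Delta.$$

*Part 2.* Suppose the family has at most $e^\Lambda$ members, and put $\Lambda'=\Lambda+\ln(nT)$. Fix a member of the family and an index for its first query. For each element $e$ that fails one of its queries, let $t(e)$ be the index of the last such query. Call a coin *early* if it is tossed for such an element $e$ at a query with index less than $t(e)$, whether in this round or an earlier one.

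Whether a coin is early is known before it is tossed. For a coin of probability $\pi$ we have $(1-\pi)e^{\pi}\le1$. So the indicator that all early coins so far have failed, multiplied by the exponential of their total probability, is a supermartingale. Consequently, the event that the early coins all fail and have total probability at least $\Lambda'$ has probability at most $e^{-\Lambda'}$. By a union bound, with probability at least $1-1/n$ this event occurs for no member and no starting index.

If the fixed round is actually played from that index, then $e$ is outside the kernel when query $t(e)$ is submitted. So all early coins have failed, and their total probability is less than $\Lambda'$. Each element has at most one non-early coin in this round. Its probability is $2^{1-h}$ plus the total probability of that element's earlier coins. Thus the coins of each round have total probability at most $2\Lambda'+2$.

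In the exceptional case, all coins together have total probability at most $2n$. The expected growth of the kernel equals the expected total probability of the coins, which is at most $N(2\Lambda'+2)+2$. □

## 6 Step A: Building a Tracker

The tracker relies on the following lemma, which is proved in Appendix A. Given sets $S_1,\dots,S_k$ with $k\ge1$, the *signature* of an element $e$ is $\sigma(e)=\{t:e\in S_t\}$.

**Lemma 11.** *Consider a matroid on $Z\cup J$ in which $J$ is independent. Let $S_1,\dots,S_k$ be subsets of its ground set, and put*
$$\delta=\sum_t\big(\operatorname{rank}S_t-|J\cap S_t|\big).$$
*Let $B$ be a base of $Z$ that maximizes $\sum_{e\in B}|\sigma(e)|$. Then at most $(4+2\ln k)\,\delta$ elements of $J\cap Z$ have a signature that does not occur in $B$.*

Computing $B$ requires no knowledge of $J$, and at most $r$ signatures occur in $B$.

### 6.1 One Round

At the start of a round, the elements of the tracker are partitioned into $\tilde O(r)$ *groups*. Each group is stored in a search tree in order of decreasing weight. During the round, an element may be *detached* from its group's tree. The other elements are *attached*.

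We maintain a *watch list*, which initially contains every element. It is stored as a search tree whose leaves are the roots of the group trees and the detached elements. At each shown cut, we repeat the following while the watch list contains an element $e$ with $a_e\notin U$.

1. If $e$ is detached, remove it from the watch list. If it is not right-covered, report it and mark it *pending*.
2. If $e$ is attached and its group has an attached member $f$ that is not right-covered, detach both $e$ and $f$. Possibly $e=f$. They remain on the watch list.
3. Otherwise, remove all attached members of the group from the watch list. This deletes a single leaf.

At the first cut of each later shown query in the round, we retest the pending elements. We unmark those that are now right-covered, and report the others again.

An element leaves the watch list only if it is not left-covered or is right-covered. Both conditions persist for the rest of the round. Hence:

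> $(**)$ After each shown cut, every element on the watch list is left-covered, and every element that is left-covered but not right-covered is on the watch list.

Suppose an element is uncovered at some shown cut. It was not right-covered at any earlier cut of the round, so it was removed by rule 1 and is still pending. It is therefore reported in the query containing that cut. Conversely, every reported element fails its query. This proves Lemma 10(1). Only the first cut of a query and the cuts at which $U$ changes require work, and there are at most $r+1$ of them per query.

To find $f$ in rule 2, each group keeps a pointer. It starts the round at the head of the group, and all attached members before it are right-covered. Let $\lambda$ be the weight at the pointer. Advance the pointer to the first member $f$, at or after it, with $b_f\notin V^\lambda$. The skipped members have weight at most $\lambda$, so they are right-covered. If there is no such $f$, rule 3 applies. If $b_f\notin V^{w_f}$, we have found $f$. Otherwise we repeat with the weight $w_f$.

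A repetition strictly decreases $\lambda$ and strictly enlarges the subspace $V^\lambda$ in use. During a round, $\lambda$ never increases and this subspace never shrinks. So each group has at most $\min(D,r)$ repetitions per round.

The *claim* of an element is the number of shown cuts in the round after which it is still on the watch list. At the end of the round we split each group according to claims. All attached members have the same claim, so only detached members have to be moved.

Consider a pair $e,f$ detached by rule 2. If $f$ is not left-covered at that cut, then $f$ is reported. Otherwise $f$ survives the cut and $e$ does not, so their claims differ. In that case one of them ends in a group of at most half the former size. Call this a *halving* of that element.

The round therefore costs $\tilde O(r)$ for each report and each halving, and $\tilde O(r^2)$ for each shown query. It costs a further $\tilde O(\min(D,r)\,r^2)$ for the groups, and $O(n)$ to record the claims.

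### 6.2 Pools and Audits

To keep the number of groups small, we organize them into *pools*, on the schedule of the logarithmic method [2]. Put $H=\lfloor\log_2N\rfloor+1$.

At the start of round $i$ we create pool $i$, consisting of one group. It receives every element of the tracker that is not currently in a pool, and these elements form its *roster*. The pool lives for $2^s$ rounds, where $2^s$ is the largest power of two dividing $i$. At most $H$ pools are alive in any round. When a pool expires, its remaining members enter a pool with a strictly longer lifetime.

Suppose a pool's roster has size $z$. After the splitting at the end of each round, we dissolve each of its groups that has at most $z/(2Hr)$ members. We say that these members *leak* from the pool. They enter the next pool to be created. Thus each pool starts every round with at most $2Hr$ groups, as Section 6.1 requires.

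When a pool expires, we *audit* it. Let $Z$ be the set of elements of its roster that are still in the tracker, including those that leaked. Each has a claim for every round of the pool's lifetime. Define the signature of $e\in Z$ as the set of shown cuts in that lifetime after which $e$ was on the watch list. The claims determine this set, and their sum is its size.

Use Fact 3 to find a base $B$ of $Z$ in the first matroid with maximum total signature size. Give one *strike* to each element of $Z$ whose signature does not occur in $B$. An element is expelled as soon as it has $\tau$ strikes. Since $N=\tilde O(r)$, an audit takes expected time $\tilde O(zr+r^\omega)$.

### 6.3 Proof of Lemma 10

Part 1 was proved in Section 6.1.

*Part 2.* Fix a target, and regard the vector in $A$, if any, as a new element. Write $J^+=J\cup A$.

Consider one audit. If no cut was shown during the pool's lifetime, there are no strikes. Otherwise, for each such cut define a set $S_t$. It consists of the members of $Z$ on the watch list after the cut, together with the members of $J^+\setminus Z$ whose vector lies in $U$. By $(**)$, the quantity $\operatorname{rank}S_t-|J^+\cap S_t|$ is at most the defect of the cut.

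Let $k^*=(nW)^{O(1)}$ bound the total number of cuts. By Lemma 11, the number of elements of $J$ struck by this audit is at most $4+2\ln k^*$ times the total defect shown during the lifetime. Each cut belongs to at most $H$ lifetimes, and each expulsion needs $\tau$ strikes. So we may take $\kappa=H(4+2\ln k^*)$.

*Part 3.* Let $M$ be the total size of all rosters, and let $E$ be the total number of leaks. After an insertion or a leak, an element passes through at most $H$ pools before it leaks again. Therefore
$$M\le H(n+E).$$

Consider an element that leaks from an audited pool with roster size $z$. It is expelled before the audit, or it is struck in the audit, or its signature occurs in $B$. In the last case, all members of $Z$ with that signature were in its group when the group was dissolved. So each of the at most $r$ signatures in $B$ accounts for at most $z/(2Hr)$ leaks.

We now sum over all pools.

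- Strikes account for at most $\tau n$ leaks.
- Expulsions account for at most $Hn$ leaks, since an element is on at most $H$ live rosters when it is expelled.
- Signatures that occur in $B$ account for at most $M/(2H)$ leaks.
- The at most $H$ pools that are never audited account for at most $Hn$ leaks.

Hence $E\le\tau n+2Hn+M/(2H)$. Together with the previous inequality, this gives $M=\tilde O(\tau n)$.

Creating and auditing the pools costs $\tilde O(Mr+Nr^\omega)$ in expectation. Groups never merge within a pool, so there are at most $M\log_2n$ halvings. Adding the costs from Section 6.1 proves the stated bound. □

## A Proof of Lemma 11

Give each element $e$ the weight $|\sigma(e)|$. The maximum weight bases of the matroid on $Z\cup J$ are the bases of a matroid $\mathbf N$ [6]. For a base $B'$ of $\mathbf N$, put
$$d_t(B')=\operatorname{rank}S_t-|B'\cap S_t|\ge0,$$
where ranks are taken in the original matroid. Since $B'$ weighs at least as much as $J$,
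$$\sum_td_t(B')\le\delta.\tag{3}$$

Let $X$ be the set of all elements whose signature does not occur in $B$. We construct one base of $\mathbf N$ with many elements in $X$ and one with few.

Extend $J$ to a base of the original matroid. Its weight is within $\delta$ of $\sum_t\operatorname{rank}S_t$, which is an upper bound on the weight of any base. So at most $\delta$ improving exchanges turn it into a base $B_1$ of $\mathbf N$. Thus $|B_1\cap X|\ge|J\cap X|-\delta$.

Next run the greedy algorithm, breaking ties in favor of $B$. Every element of $Z\setminus B$ is spanned by members of $B$ of at least its weight. So the resulting base $B_2$ of $\mathbf N$ lies in $B\cup(J\setminus Z)$, and $|B_2\cap X|\le|(J\setminus Z)\cap X|$.

It therefore suffices to prove
$$|B_1\cap X|-|B_2\cap X|\le(3+2\ln k)\,\delta.\tag{4}$$

For a real vector $y$ on the ground set, let $\Gamma_0(y)$ be the maximum of $y(B')$ over bases $B'$ of $\mathbf N$. When the coordinates of $y$ are distinct, the gradient of $\Gamma_0$ is the indicator vector of the greedy base. Its $e$th coordinate is $1$ exactly when $e$ is not spanned in $\mathbf N$ by heavier elements. That coordinate is therefore non-increasing in $y_f$ for each $f\ne e$.

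Let $\Gamma$ be the convolution of $\Gamma_0$ with a smooth probability density supported in a small ball. Then $\nabla\Gamma$ is a convex combination of indicator vectors of bases of $\mathbf N$. The Hessian of $\Gamma$ is bounded and has non-positive off-diagonal entries. Its rows sum to zero, because all bases have the same size. Consequently, the second derivative in the direction $\chi_Y$ of a set $Y$ is
$$\partial_Y^2\Gamma=\sum_{e\in Y,\ f\notin Y}|\partial_e\partial_f\Gamma|.$$
Any two elements separated by $X$ have different signatures, so they are separated by some $S_t$. Hence, at every point,
$$\partial_X^2\Gamma\le\sum_t\partial_{S_t}^2\Gamma.\tag{5}$$

Let $\zeta_1,\dots,\zeta_k$ be independent exponential random variables of mean $1$, and put
$$y(s)=s\chi_X-\sum_t\zeta_t\chi_{S_t}.$$
Fix $s$, $t$ and all the variables except $\zeta_t$. Write $\varphi(\zeta_t)=\partial_{S_t}\Gamma(y(s))$. Then $\varphi'=-\partial^2_{S_t}\Gamma$ and $\varphi(0)\le\operatorname{rank}S_t$. Integration by parts against the exponential density gives
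$$\mathbb E\,\partial_{S_t}^2\Gamma(y(s))=\varphi(0)-\mathbb E\varphi\le\mathbb E\big[\operatorname{rank}S_t-\partial_{S_t}\Gamma(y(s))\big].$$

Average over the other variables and sum over $t$. Since $\nabla\Gamma$ is a convex combination of bases, (3) bounds the sum of the right-hand sides by $\delta$. By (5), the function $s\mapsto\mathbb E\,\Gamma(y(s))$ has second derivative at most $\delta$. Shrinking the ball to a point yields
$$\mathbb E\big[\Gamma_0(y(1))+\Gamma_0(y(-1))-2\Gamma_0(y(0))\big]\le\delta.\tag{6}$$

Finally,
$$\Gamma_0(y(s))+\sum_t\zeta_t\operatorname{rank}S_t=\max_{B'}\Big(s\,|B'\cap X|+\sum_t\zeta_t\,d_t(B')\Big).$$
For $s=1$ the right side is at least $|B_1\cap X|$. For $s=-1$ it is at least $-|B_2\cap X|$. For $s=0$ it is at most $\delta\max_t\zeta_t$, by (3), and $\mathbb E\max_t\zeta_t\le1+\ln k$. Substituting these bounds into (6) proves (4). □

## B Proof of Theorem 2

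Take $w=u\equiv1$, and let $\nu$ be the optimum. A cut is now a pair of subspaces $(U,V)$. Each query will be a single cut with $\dim U+\dim V\le\nu$.

Use a maximum common independent set $J$ as the target, with $A=\emptyset$. At least $\nu-\dim V$ of its elements are not right-covered. If $\phi$ elements of $J$ fail a query, its defect is therefore at most $\dim U+\dim V-\nu+\phi$. Since defects are non-negative, we obtain
$$\Delta\le F\qquad\text{and}\qquad\phi\ge\nu-\dim U-\dim V.\tag{7}$$

Run the filter once, starting from the empty kernel, with
$$T=8hr,\qquad s=\lceil\sqrt r\rceil,\qquad N=s+\lceil T/s\rceil.$$
By Theorem 6, $\mathbb EF\le2hr$. Hence $F<T$ with probability at least $3/4$. The algorithm has two stages, balanced as in the Hopcroft–Karp algorithm.

**Stage 1.** This stage has $s$ rounds of one query each. Maintain $P=\sum_{e\in K}\xi_ea_eb_e^{\mathsf T}$ with random $\xi_e$.

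By the Cauchy–Binet formula, with high probability $P$ has rank $\nu_0(K,u)$, and it has rank $\nu_f(K,u)$ modulo $a_f$ (see also [10]). By Lemma 5, $a_f$ is thus in the column space of $P$ exactly when $p(a_f)=1$ for the canonical potential of $K$. This answer does not depend on $\xi$.

Let $K_1$ be the set of kernel elements with this property. One probe finds $K_1$. Submit the cut
$$U=\operatorname{span}a(K_1),\qquad V=\operatorname{span}b(K\setminus K_1),$$
computed by Fact 3. No kernel element fails it. Feasibility gives $q(b_e)=1$ on $K\setminus K_1$, so (1) gives $\dim U+\dim V\le\nu_0(K,u)$. If $F<T$, then (7) shows that $\nu-\nu_0(K,u)<T/s$ at the end of this stage.

**Stage 2.** Compute a maximum common independent set $I$ of $K$ in time $\tilde O((|K|+r)r^{\omega-1})$, using [13]. Then run up to $\lceil T/s\rceil$ further rounds, stopping if the total of $T$ queries is exhausted.

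A round maintains a growing set $X\subseteq I$, initially empty, and the cut
$$U=\operatorname{span}a(I\setminus X),\qquad V=\operatorname{span}b(X).$$
All kernel elements begin the round *unscanned*. Repeat the following.

- If some unscanned $e\in K$ has $a_e\notin U$, scan it. If $0\in C_2(b_e)$, end the round. Otherwise add $C_2(b_e)$ to $X$.
- If there is no such element, then no kernel element fails $(U,V)$. Submit this cut as a query. Any new kernel elements are unscanned.

When a round ends, let $Y$ consist of the last scanned element and the scanned elements that enlarged $X$. Then $|Y|\le r+1$.

We claim that $I$ is not maximum in $I\cup Y$. Otherwise Fact 4 provides a feasible potential $x$ for $I\cup Y$. We show by induction along the scan that $x$ vanishes on $X$. When $e\in Y$ is scanned, $a_e\notin U$, so $p(a_e)=0$. Feasibility forces $q(b_e)=1$. Hence $0\notin C_2(b_e)$ and $x$ vanishes on $C_2(b_e)$. This proves the induction step, and it is a contradiction for the last element. We may therefore replace $I$ by a larger common independent subset of $I\cup Y$, found in time $\tilde O(r^\omega)$ by [13].

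**Correctness.** Suppose that $F<T$ and that the final set $I$ is not maximum. Fewer than $T/s$ augmentations were possible, so the algorithm stopped because it had made $T$ queries. Each of them had $\dim U+\dim V<\nu$. By (7), $F\ge T$, a contradiction.

**Running time.** A round of Stage 1 is specified by at most $2r$ columns. A round of Stage 2 is specified by $I$, the number of its queries, and the first query at which each element of $I$ belongs to $X$. So there are $e^{\tilde O(r)}$ possible rounds. By Theorem 6, the kernel has expected size $\tilde O(Nr)=\tilde O(r^{3/2})$.

Maintaining $P$ costs $O(|K|r^{\omega-1}+sr^\omega)$ in total. Apart from this, each round of either stage costs $\tilde O(|K|r+r^\omega)$ outside the filter. For Stage 2, this bound is achieved as follows.

- The unscanned elements are kept in a search tree.
- The probes for $U$ and $V$ are updated in time $O(r)$ for each element added to $X$.
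- The members of $C_2(b_e)\setminus X$ are found in time $\tilde O(r)$ each, using a search tree over the dual basis vectors not indexed by $X$, with $b_e$ in the role of the probe.

Since $\omega<2.5$, the total expected time, including the filter, is $\tilde O(nr+r^3)$. □
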